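# What Does the Gambler Pay For? Tight Rates for Coin-Betting Policy Optimization in Constrained MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coin-Betting Politex (CBP; Jain et al., 2022) solves a $\gamma$-discounted constrained Markov decision process (CMDP) by placing a gambler at every state-action pair. We ask how much these gamblers win, and what determines their regret. The answer to both questions is governed by the distance $\Lambda$ travelled by the Lagrange multiplier. Let $H=1/(1-\gamma)$, and consider a comparator whose actions have a small prior probability $p$. With exact action values and $1\le\Lambda\le\sqrt T$, we prove that the worst-case interval regret of the unmodified policy update is
$$\Theta\Big(\min\Big\{HT,\;H^2\sqrt{T\log\big(1+\tfrac{\Lambda^2}{pT}\big)}\Big\}\Big).$$
The known bound is the endpoint $\Lambda=\sqrt T$. At the other endpoint, the gamblers win almost nothing, every step improves the policy, and the last iterate converges at an $O(1/T)$ rate. We therefore replace the no-regret dual player by one that moves little, obtained from nested convex body chasing. The resulting method has no step-size and needs no bound on the multipliers. With misspecified linear features, it reaches its error floor at an $\tilde O(1/T)$ rate.

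## 1 Introduction

Policy optimization for CMDPs is usually cast as a game between a policy and a Lagrange multiplier, and it is sensitive to the step-sizes of both players. Jain et al. (2022) remove the step-sizes by using the coin-betting algorithm of Orabona and Pál (2016).

Past work analyzes such methods in two ways. The first treats the policy update as a *black-box regret minimizer* (Abbasi-Yadkori et al., 2019; Jain et al., 2022; Tian et al., 2024; Jonckheere et al., 2025). This tolerates persistent errors in the action values, but gives $1/\sqrt T$ rates. The second exploits the *structure of exponential weights*. It gives an $O(1/T)$ rate for MDPs (Agarwal et al., 2021). With regularized inner loops and prescribed step-sizes, it gives $\tilde O(1/T)$ rates for CMDPs (Liu et al., 2021; Zhou et al., 2022).

The first analysis lets an adversary choose the gamblers' coins. In CBP, however, the coins are the advantages of the gamblers' own policy, and the only outside influence on them is the multiplier.

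**CONTRIBUTIONS:** *We determine what this feedback does to the gamblers' wealth and regret, and use the answer to redesign the dual player.*

**Primal-Chasing Framework:** In Section 3, we give a framework with no dual regret term. The dual player only has to stay inside a shrinking convex set.

**Tight Regret of Coin-Betting:** Section 4 contains our main result. We bound the regret of the CBP policy update by the movement of the multiplier (Theorem 4.2). The bound is tight in $H$, $T$, $p$ and $\Lambda$ simultaneously (Theorem 4.3).

**Handling Linear Function Approximation:** In Section 5, we show that the linear dependence on the movement survives arbitrary bounded errors in the action values. This improves the $1/\sqrt T$ rate of Jain et al. to $\tilde O(1/T)$, and lowers their constraint violation floor by a factor of $H$.

## 2 Problem Formulation

The CMDP has countable state and action sets $\mathcal S,\mathcal A$ and an initial distribution $\rho$. The reward $r$ and the constraint rewards $c_1,\dots,c_m$ take values in $[0,1]$, and the thresholds are $b_i\ge0$. Write
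$$J(\pi)=\big(V_r^\pi(\rho),V_{c_1}^\pi(\rho),\dots,V_{c_m}^\pi(\rho)\big),$$
with coordinates $0,\dots,m$. We assume that some $\pi^*$ maximizes $J_0$ subject to $J_i\ge b_i$ for $i\ge1$. A *mixture* $\bar\pi$ draws one policy at time zero and then follows it. Its optimality gap and constraint violation are
$$\texttt{OG}=J_0(\pi^*)-J_0(\bar\pi),\qquad \texttt{CV}=\max_{i\ge1}\,[b_i-J_i(\bar\pi)]_+ .$$
Jain et al. take $m=1$ and the uniform mixture of the iterates.

A *primal learner* runs for $T\ge100$ iterations. At iteration $t$, it plays $\pi_t$. A reward $\ell_t:\mathcal S\times\mathcal A\to[0,1]$ is then chosen, possibly depending on $\pi_t$. The learner receives $\hat Q_t$, clipped to $[0,H]$, with $\|\hat Q_t-Q^{\pi_t}_{\ell_t}\|_\infty\le\tilde\varepsilon$. The *regret* on an interval $I\subseteq\{0,\dots,T-1\}$ and the *movement* are
$$\mathcal R(\pi,I)=\sum_{t\in I}\big[V^\pi_{\ell_t}(\rho)-V^{\pi_t}_{\ell_t}(\rho)\big],\qquad \Lambda=1+\sum_{t=1}^{T-1}\|\ell_t-\ell_{t-1}\|_\infty .$$
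We write $\mathcal R(\pi)$ when $I$ is the whole run. CBP uses $\ell_t=(r+\lambda_tc)/(1+U)$ with $\lambda_t\in[0,U]$. Its movement is therefore at most $1+\sum_t|\lambda_t-\lambda_{t-1}|/(1+U)$.

## 3 Primal-Chasing Framework

Our multipliers are probability vectors $\mu\in\mathbb R^{m+1}$. One *evaluation* of $\pi_t$ estimates its $m+1$ action-value functions to accuracy $\tilde\varepsilon$. It thus also gives $\hat J_t$ with $\|\hat J_t-J(\pi_t)\|_\infty\le\tilde\varepsilon$.

> **Chase$(\tau)$**, for a target $\tau\in\mathbb R^{m+1}$. Start a fresh primal learner and let $K_{-1}$ be the simplex. For $t=0,\dots,T-1$:
> 1. Evaluate $\pi_t$ and set $K_t=\{\mu\in K_{t-1}:\langle\mu,\hat J_t-\tau\rangle\le0\}$.
> 2. If $K_t=\emptyset$, *succeed*. Return a mixture of $\pi_0,\dots,\pi_t$ whose weights satisfy $\sum_i\omega_i\hat J_i\ge\tau$.
> 3. Otherwise, pick $\mu_t\in K_t$ and update the learner with $\ell_t=\mu_{t,0}\,r+\sum_{i\ge1}\mu_{t,i}\,c_i$.
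>
> If the loop ends, *fail*.
>
> **Algorithm 1**, for an allowed violation $\kappa\ge0$. Set $\tau_i=b_i-\kappa$ for $i\ge1$. Bisect on $\tau_0\in[-H,H]$ with $\lceil\log_22T\rceil$ calls to Chase, moving up after a success and down after a failure. Return the last successful mixture.

**Theorem 3.1.** *Suppose that $\sup_\pi\mathcal R(\pi)\le R$ in every failing call, and that $\bar\varepsilon:=(R+H)/T+\tilde\varepsilon<H$.*

1. *If $\kappa\ge\bar\varepsilon$, then $\texttt{OG}\le2\bar\varepsilon$ and $\texttt{CV}\le\kappa+\tilde\varepsilon$.*
2. *If $\kappa=0$ and some policy satisfies every constraint with slack $\zeta\ge\bar\varepsilon$, then $\texttt{OG}\le3H\bar\varepsilon/\zeta$ and $\texttt{CV}\le\tilde\varepsilon$.*

All proofs are in the appendix. The algorithm never uses $\zeta$. Bisection on the objective is classical, and Gladin et al. (2023) use cutting planes for the CMDP dual, solving a regularized MDP for each cut. Here a cut costs one policy update, and we are free to choose $\mu_t\in K_t$ to suit the primal learner.

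## 4 Instantiating the Framework

### 4.1 Upper-bound for the dual movement

We take $\mu_t$ to be the Steiner point of $K_t$:
$$\mu_t=\mathbb E\big[g\,\max_{\mu\in K_t}\langle\mu,g\rangle\big],\qquad g\sim\mathcal N(0,I_{m+1}).$$
For $m=1$, this is the midpoint of a segment.

**Lemma 4.1.** *With $n=m+1$, we have $\mu_t\in K_t$ and $\Lambda\le1+4\sqrt{n\log(2n)\log(2\min\{T,2^n\})}$.*

The use of the Steiner point and the telescoping argument are due to Bubeck et al. (2020). We only adapt them to the $\ell_1$ norm. Sarkar and Chakrabartty (2026) apply nested chasing to the primal feasible sets of constrained online convex optimization.

### 4.2 Controlling the primal regret

#### 4.2.1 Coin-betting

We recall the CBP policy update for a prior $\pi_0$ with full support. Let
$$\hat A_t(s,a)=\big[\hat Q_t(s,a)-\langle\pi_t(\cdot|s),\hat Q_t(s,\cdot)\rangle\big]/H .$$
The gambler at $(s,a)$ starts with coin sum $S_0=0$ and wealth $W_0=1$. With $n_t=t+T/2$, its bet $w_t$ and coin $x_t$ are
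$$w_t=\frac{S_t}{n_t}W_t,\qquad x_t=\begin{cases}\hat A_t&\text{if }w_t>0,\\ [\hat A_t]_+&\text{otherwise,}\end{cases}$$
and
$$S_{t+1}=S_t+x_t,\qquad W_{t+1}=W_t+w_tx_t,\qquad \pi_t(a|s)\propto\pi_0(a|s)\,[w_t(s,a)]_+ .\tag{1}$$
If all weights at $s$ vanish, then $\pi_t(\cdot|s)=\pi_0(\cdot|s)$.

Let $\nu_{\rho,\pi}$ be the normalized discounted state distribution of $\pi$, and define
$$D_\xi(\pi\|\pi_0)=\mathbb E_{s\sim\nu_{\rho,\pi},\,a\sim\pi(\cdot|s)}\log\Big(1+\xi\,\frac{\pi(a|s)}{\pi_0(a|s)}\Big).$$

**Theorem 4.2.** *Let $\tilde\varepsilon=0$. For every reward sequence, update (1) has the following properties.*

1. *(Improvement.) $V^{\pi_{t+1}}_{\ell_t}(s)\ge V^{\pi_t}_{\ell_t}(s)$ for all $s$ and $t$.*
2. *(Wealth.) $\mathbb E_{a\sim\pi_0(\cdot|s)}|W_t(s,a)-1|\le800\Lambda^2/T$ for all $s$ and $t\le T$.*
3. *(Regret.) For every policy $\pi$ and interval $I$,*
$$\mathcal R(\pi,I)\le200H^2\sqrt{T\,D_\xi(\pi\|\pi_0)},\qquad \xi=\min\{1,\Lambda^2/T\}.$$

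Since $D_1\le\log2+\mathrm{KL}(\pi\|\pi_0)$, part 3 contains the Orabona–Pál bound on which CBP relies, up to a constant. For the uniform prior, it also gives
$$\mathcal R(\pi,I)\le200H^2\sqrt{|\mathcal A|}\,\Lambda ,$$
which does not depend on $T$. The update is not told $\Lambda$.

By part 2, if $\Lambda^2|\mathcal A|\ll T$ and the prior is uniform, then all wealths stay near one. The policy is then nearly proportional to $[S_t]_+$, which is a scale-invariant regret-matching rule. This may explain why the experiments of Jain et al. could keep a loose normalization in the primal update but not in the dual one.

The next result shows that part 3 cannot be improved, except by the trivial bound $HT$.

**Theorem 4.3.** *Let $\gamma\in[0,1)$, $0<p\le10^{-4}$, $T\ge100$ and $1\le\Lambda\le\sqrt T$. There exist an MDP with three states and three actions, a reward sequence of movement at most $\Lambda$, and a deterministic policy $\pi$ whose actions have prior probability $p$, with the following property. With $\tilde\varepsilon=0$, update (1) satisfies, for every $T/2\le t<T$,*
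$$V^\pi_{\ell_t}(\rho)-V^{\pi_t}_{\ell_t}(\rho)\ge10^{-6}\min\Big\{H,\;H^2\sqrt{\tfrac1T\log\big(1+\tfrac{\Lambda^2}{pT}\big)}\Big\}.$$

For a fixed reward, $\Lambda=1$ and the values increase with $t$. This covers the unconstrained problem that CBP solves to estimate $\zeta$, and gives the following consequence of the two theorems.

**Corollary 4.4.** *Let the reward be fixed and $\tilde\varepsilon=0$. Suppose that the actions of a deterministic optimal policy have prior probability at least $p$. Then the last iterate of (1) has sub-optimality at most*
$$\min\Big\{H,\;200H^2\sqrt{\tfrac1T\log\big(1+\tfrac1{pT}\big)}\Big\}\le\frac{200H^2}{\sqrt p\;T}.$$
*For $p\le10^{-4}$, the first expression is tight up to a universal constant.*

Jonckheere et al. (2025) prove last-iterate convergence in episodic MDPs for learners with *monotone weights*. Their rate is the adversarial regret divided by $T$, hence of order $1/\sqrt T$. They obtain a faster rate only for exponential weights with a constant step-size, in terms of the number of reward changes. Part 1 of Theorem 4.2 follows by verifying their monotonicity property for (1). Part 3 measures the total size of the changes, and retains the $\sqrt T$ worst case without tuning.

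#### 4.2.2 Polynomial weights

A related bound holds for the polynomial weights considered by Jonckheere et al. For $2\le|\mathcal A|<\infty$, let $\pi_t(a|s)\propto\big[\sum_{i<t}\hat A_i(s,a)\big]_+^{2\log|\mathcal A|}$, with the uniform policy if all weights vanish.

**Proposition 4.5.** *If $\tilde\varepsilon=0$, then $\mathcal R(\pi)\le2H^2\Lambda$ for every $\pi$.*

The proof charges regret to policy improvement. Agarwal et al. (2021) use this idea for exponential weights. Dewasurendra and Jayawardhana (2026), following Anagnostides et al. (2025), use it for regret matching$^+$ in potential games. The weights in (1) depend on the whole path of the wealth, so Theorem 4.2 uses a different argument.

By Lemma 4.1 and Proposition 4.5, Algorithm 1 with exact values has $\bar\varepsilon=\tilde O(\sqrt m\,H^2/T)$, with no dependence on $|\mathcal S|$ or $|\mathcal A|$. In comparison, Liu et al. (2021, Corollary 1) obtain an $\tilde O(mH^5/T)$ optimality gap and an $\tilde O(\|\lambda^*\|\sqrt m\,H^3/T)$ violation, where $\lambda^*$ is the optimal multiplier.

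## 5 Putting Everything Together

With errors, the iterates need not improve. Charging each possible decrease in value as additional movement would inflate the error floor by factors of $H$ and $\sqrt{|\mathcal A|}$. The next theorem avoids this.

**Theorem 5.1.** *Let $\mathcal A$ be finite and $\pi_0$ uniform. There is a universal constant $C$ such that, for every reward sequence and all errors of size at most $\tilde\varepsilon$, update (1) satisfies*
$$\mathcal R(\pi,I)\le3H\tilde\varepsilon\,T+C\min\Big\{H^5|\mathcal A|^2\Lambda\log T,\;H^2\sqrt{T\log(1+|\mathcal A|)}\Big\}.$$

We now adopt the assumption of Jain et al. For every policy, the action-value functions of $r,c_1,\dots,c_m$ are within $\varepsilon_b$, in sup norm, of the span of $d$ known features. We use their critic, which is weighted least squares on a Kiefer–Wolfowitz coreset $\mathcal C$ with $|\mathcal C|\le d(d+1)/2$ and $M$ rollouts per pair. The stored regression weights define (1) at every state.

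By their Lemma 5.2, one such estimate has sup-norm error at most $\varepsilon_b(1+\sqrt d)+H\sqrt{d\log(2|\mathcal C|/\delta)/(2M)}$ with probability $1-\delta$. A union bound, Lemma 4.1 and Theorem 5.1 now give our final guarantee.

**Corollary 5.2.** *Run Algorithm 1 with Steiner points, update (1) and the uniform prior. It makes at most $N=T\lceil\log_22T\rceil$ evaluations. With probability $1-\delta$, Theorem 3.1 applies with*
$$\tilde\varepsilon=\varepsilon_b(1+\sqrt d)+H\sqrt{\frac{d\log(2(m+1)N|\mathcal C|/\delta)}{2M}},$$
$$\bar\varepsilon\le4H\tilde\varepsilon+\tilde O\Big(\min\Big\{\frac{H^5|\mathcal A|^2\sqrt m}{N},\;\frac{H^2}{\sqrt N}\Big\}\Big).$$

Jain et al. (Corollary 5.3) obtain a $1/\sqrt N$ rate, with floors of order $H^2\tilde\varepsilon/\zeta$ for $\texttt{OG}$ and $H\tilde\varepsilon$ for $\texttt{CV}$. With $\kappa=0$, we match the first floor, reduce the second to $\tilde\varepsilon$, and converge at an $\tilde O(1/N)$ rate. This uses no knowledge of $\zeta$ or $\varepsilon_b$. If $\bar\varepsilon$ is known, then $\kappa=\bar\varepsilon$ makes both floors $O(H\tilde\varepsilon)$ without strict feasibility.

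The iteration rate of Tian et al. (2024), who need only local access, is also $1/\sqrt N$. Linear rates are known with exact values and state coverage (Gladin et al., 2023), and without constraints when $\tilde\varepsilon$ is known (Weisz et al., 2022). We do not improve on those results.

## 6 Conclusion

The regret of the CBP policy update is determined by how far the multiplier moves, and a dual player that moves little makes the same update converge at an $\tilde O(1/T)$ rate. We have not shown that CBP with its original dual update is faster than $1/\sqrt T$. We also do not claim that the factor $H^5|\mathcal A|^2$ in Theorem 5.1 is tight. Our bounds count policy evaluations, and do not include the cost of computing Steiner points when $m>1$.

# Supplementary Material

**Organization of the appendix.** Appendix A proves three lemmas about the gamblers that hold for arbitrary estimates $\hat Q_t$. Appendix B contains the main proofs.

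## A Properties of the Gamblers

Fix a state and let $\mathbb E_0$ denote expectation over $a\sim\pi_0$. Define
$$X_t=\sum_{i<t}x_i^2,\qquad u_t=[S_t]_+W_t,\qquad \beta_t=S_t/n_t .$$
For $t\le T$, we have $|\beta_t|\le2/3$ and $W_{t+1}=W_t(1+\beta_tx_t)$. Hence $W_t>0$, and $\pi_t\propto\pi_0u_t$ unless $u_t\equiv0$.

The sum $S_t$ decreases only when it is positive, so $Y_t:=1+S_t\ge0$. Also, $\hat A_t\le x_t$ and $x_t^2=x_t\hat A_t$. For any sequence $B_t$, summation by parts gives
$$\sum_{t=0}^{T-1}x_tB_t=Y_TB_{T-1}-B_0+\sum_{t=1}^{T-1}Y_t(B_{t-1}-B_t).\tag{2}$$

**Lemma A.1 (Wealth).** *For $t\le T$, we have $\log W_t\le\max_{i\le t}S_i^2/T$ and*
$$\frac{S_t^2}{3T}-\frac{11X_t}T\;\le\;\log W_t\;\le\;\frac{S_t^2}T+\frac2{T^2}\sum_{i<t}S_i^2-\frac{X_t}{3T}.$$

*Proof.* We have
$$\log W_t\le\sum_{i<t}\frac{S_ix_i}{n_i}=\sum_{i<t}\frac{S_{i+1}^2-S_i^2-x_i^2}{2n_i}.$$
After regrouping, the coefficients of $S_1^2,\dots,S_t^2$ are nonnegative and sum to $1/T$. Those with index below $t$ are at most $2/T^2$. This proves both upper bounds.

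For the lower bound, let
$$f_x(\beta)=\tfrac{1+x}2\log(1+\beta)+\tfrac{1-x}2\log(1-\beta),\qquad F_t=n_tf_{\beta_t}(\beta_t).$$
Then $F_0=0$, and $F_t\ge S_t^2/(3T)$ by Pinsker's inequality. Write $x,\beta,\beta'$ for $x_t,\beta_t,\beta_{t+1}$. Since $f_x$ is affine in $x$, and the KL divergence is at most the $\chi^2$ divergence,
$$F_{t+1}-F_t-f_x(\beta)=n_{t+1}\mathrm{KL}\big(\tfrac{1+\beta'}2\big\|\tfrac{1+\beta}2\big)\le\frac{(x-\beta)^2}{n_{t+1}(1-\beta^2)}\le\frac{3.6}T\big[3x^2+2\beta^2(1-x^2)\big].$$
The map $x\mapsto\log(1+\beta x)$ agrees with $f_x(\beta)$ at $x=\pm1$, and its second derivative is at most $-0.36\beta^2$. Hence
$$\log(1+\beta x)\ge f_x(\beta)+0.18\beta^2(1-x^2)\ge F_{t+1}-F_t-11x^2/T,$$
where we used $T\ge100$. Summing over the iterations finishes the proof. ∎

Second-order regret bounds are known for purpose-built algorithms such as Squint (Koolen and van Erven, 2015). The next lemma shows that update (1) already has one, with the squared coins averaged under the prior.

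**Lemma A.2 (Second-order bound).** *For $t\le T$, we have $\mathbb E_0S_t^2\le33\,\mathbb E_0X_t$ and $\mathbb E_0|W_t-1|\le22\,\mathbb E_0X_t/T$. For every distribution $\pi$ over actions and every positive $\xi\ge\mathbb E_0X_t/T$,*
$$\mathbb E_\pi|S_t|\le16\sqrt{T\,\mathbb E_\pi\log(1+\xi\pi/\pi_0)}.$$

*Proof.* As in Orabona and Pál (2016), $\mathbb E_0[w_tx_t]\le\mathbb E_0\big[[w_t]_+\hat A_t\big]=0$, so $\mathbb E_0W_t\le1$. Then $\mathbb E_0\log W_t\le0$, and Lemma A.1 gives the first claim. The same lemma gives $W_t\ge1-11X_t/T$. Therefore
$$\mathbb E_0[W_t-1]_+\le\mathbb E_0[1-W_t]_+\le11\,\mathbb E_0X_t/T,$$
which proves the second claim.

Let $y=[W_t-1]_+/11+X_t/T$, so that $\mathbb E_0y\le2\xi$. We have $\log W_t\le11\log(1+y)$ and $X_t/T\le\min\{1,y\}\le\log(1+y)/\log2$. Lemma A.1 thus gives
$$S_t^2\le81\,T\log(1+y).$$
On the support of $\pi$, put $k=\xi\pi/\pi_0$. By concavity, $\log(1+y)\le(1+y/k)\log(1+k)$. Moreover, $\mathbb E_\pi[1+y/k]\le3$. The Cauchy–Schwarz inequality gives the last claim. ∎

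**Lemma A.3 (Monotone weights).** *At every state, $\langle\pi_{t+1},\hat A_t\rangle\ge0$.*

*Proof.* If $S_t>0$, then both $S_t$ and $W_t$ move in the direction of $\hat A_t$. If $S_t\le0$, then $u_t=0$, and $u_{t+1}>0$ requires $\hat A_t>0$. In both cases $(u_{t+1}-u_t)\hat A_t\ge0$, so
$$\mathbb E_0[u_{t+1}\hat A_t]\ge\mathbb E_0[u_t\hat A_t]=0 .$$
This proves the claim unless $u_{t+1}\equiv0$. In that case $u_t\equiv0$ too, since otherwise some action with $u_t>0$ would have $\hat A_t\ge0$ and keep a positive weight. Then $\pi_{t+1}=\pi_t$, and the inner product is zero. ∎

## B Main Proofs

We use normalized values $v=V/H$, $q=Q/H$ and $A=q-v$. A subscript $t$ refers to policy $\pi_t$ and reward $\ell_t$. Let $\varepsilon=\tilde\varepsilon/H$, so that $|\hat A_t-A_t|\le2\varepsilon$. Because of the clipping, we may assume $\varepsilon\le1$.

Let $d_t=\|\ell_t-\ell_{t-1}\|_\infty$. Replacing $\ell_{t-1}$ by $\ell_t$ changes any $v$ or $q$, including the optimal ones, by at most $d_t$. The standard value difference lemma states that
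$$v^\pi_{\ell_t}-v_t=(I-\gamma P_\pi)^{-1}\langle\pi,A_t\rangle .\tag{3}$$
The operator in (3) is nonnegative and has row sums $H$. By Lemma A.3,
$$v^{\pi_{t+1}}_{\ell_t}\ge v_t-2H\varepsilon .\tag{4}$$

### B.1 Proof of Theorem 3.1

If $K_t=\emptyset$, then $\max_{i\le t}\langle\mu,\hat J_i-\tau\rangle>0$ for every $\mu$ in the simplex. The minimax theorem provides the weights $\omega$, and the returned mixture has $J\ge\tau-\tilde\varepsilon$ in every coordinate.

If the call fails, then $\langle\mu_t,J(\pi_t)-\tau\rangle\le\tilde\varepsilon$ for all $t$. Every mixture $\sigma$ then satisfies
$$\min_i\,[J_i(\sigma)-\tau_i]\le\frac1T\sum_t\langle\mu_t,J(\sigma)-\tau\rangle\le\frac RT+\tilde\varepsilon .$$

Suppose that $J_i(\sigma)\ge b_i-\kappa+\bar\varepsilon$ for all $i\ge1$. A failure then implies $\tau_0\ge J_0(\sigma)-R/T-\tilde\varepsilon$. The final bisection interval has length at most $H/T$, so its lower end is at least $J_0(\sigma)-\bar\varepsilon>-H$. Hence some call succeeded, and the output satisfies
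$$J_0(\bar\pi)\ge J_0(\sigma)-2\bar\varepsilon,\qquad\texttt{CV}\le\kappa+\tilde\varepsilon .$$
For part 1, take $\sigma=\pi^*$. For part 2, mix $\pi^*$ with weight $\bar\varepsilon/\zeta$ on the strictly feasible policy, and use $\zeta\le H$. ∎

### B.2 Proof of Lemma 4.1

Let $h_t(g)=\max_{\mu\in K_t}\langle\mu,g\rangle$. Gaussian integration by parts gives $\mu_t=\mathbb E\nabla h_t(g)\in K_t$.

Let $\sigma_t\in\{\pm1\}^n$ be the sign vector of $\mu_{t-1}-\mu_t$. The differences $h_{t-1}-h_t$ are nonnegative and sum to at most $2\|g\|_\infty$. Hence
$$\sum_t\|\mu_t-\mu_{t-1}\|_1=\mathbb E\sum_t\langle\sigma_t,g\rangle(h_{t-1}-h_t)(g)\le2\,\mathbb E\big[\max_t|\langle\sigma_t,g\rangle|\;\|g\|_\infty\big].$$
A standard Gaussian $Z$ has $\mathbb Ee^{Z^2/4}=\sqrt2$. By Jensen's inequality, the largest of $k$ squared standard Gaussians has mean at most $4\log(2k)$, whatever their dependence. There are at most $\min\{T,2^n\}$ distinct vectors $\sigma_t$, each of norm $\sqrt n$. Apply Cauchy–Schwarz and use $d_t\le\frac12\|\mu_t-\mu_{t-1}\|_1$. ∎

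### B.3 Proof of Theorem 4.2

Part 1 is (4) with $\varepsilon=0$. It implies $q_t\ge q_{t-1}-d_t$ and $v_t\ge v_{t-1}-d_t$. At a fixed state, therefore,
$$A_{t-1}-A_t\le d_t+v_t-v_{t-1},\qquad A_{T-1}\le1-v_{T-1}.$$
The right-hand sides are nonnegative, *do not depend on the action*, and sum to $\Lambda-v_0\le\Lambda$.

Apply (2) with $B_t=A_t$ and average under $\pi_0$. Since $\mathbb E_0A_0=0$, Lemma A.2 gives
$$\mathbb E_0X_T\le\Lambda\max_{t\le T}\mathbb E_0Y_t\le\Lambda\big(1+\sqrt{33\,\mathbb E_0X_T}\big).$$
As $\Lambda\ge1$, this implies $\mathbb E_0X_T\le36\Lambda^2$. Part 2 follows from Lemma A.2.

We also have $X_T\le T$, so $\mathbb E_0X_T/T\le36\xi$. Lemma A.2 and $\log(1+36y)\le36\log(1+y)$ give
$$\mathbb E_\pi|S_t|\le96\sqrt{T\,\mathbb E_\pi\log(1+\xi\pi/\pi_0)} .$$
For $I=\{i,\dots,j-1\}$, we have $\sum_{t\in I}A_t\le S_j-S_i$. By (3),
$$\mathcal R(\pi,I)\le H^2\,\mathbb E_{s\sim\nu_{\rho,\pi}}\mathbb E_\pi\big[|S_i|+|S_j|\big].$$
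Jensen's inequality over $s$ proves part 3. ∎

### B.4 Proof of Theorem 4.3

**The instance.** At the initial state, action $a^*$ stays in place. The two *exits* $a_1,a_2$ lead to separate absorbing states. The prior is $p$ on $a^*$ and $(1-p)/2\ge1/3$ on each exit. An exit has *value* $y$ if it and all actions in its absorbing state pay $y$, so that its normalized action value is $y$. The comparator always plays $a^*$. All quantities below refer to the initial state. Set
$$k_0=\frac\Lambda{1000},\quad z=\frac{k_0^2}{pT},\quad L=\log(1+z),\quad\Delta=\min\Big\{\frac12,\;\frac H{100}\sqrt{\frac LT}\Big\}.$$

We first reach a time $t_0\le T/2$ at which, after relabelling the exits if necessary,
$$k:=S_{t_0}(a_1)\in\big[\max\{k_0,\tfrac17\},\tfrac{\sqrt T}{10}\big],\quad W_{t_0}(a_1)\ge0.99,\quad S_{t_0}(a^*)\in[0,1],\quad W_{t_0}(a^*)=1.\tag{5}$$
We then show that $a^*$ cannot overcome this lead.

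**Step 1a: reaching (5) when $\Lambda<100$.** Use a fixed reward under which $a^*$ pays $1$ and the exits have values $1-\Delta$ and $0$. Then
$$v_0=\frac{p(1-\gamma)+(1-p)(1-\Delta)/2}{1-\gamma p}\le\frac p{1-p}+\frac{1-\Delta}2 .$$
So $S_1(a_1)=1-\Delta-v_0\ge1/7$ and $S_1(a_2)=0$. The first bets are zero, and (5) holds with $t_0=1$.

**Step 1b: reaching (5) when $\Lambda\ge100$.** Let $t_0=\lfloor10^{-4}\Lambda^2\rfloor\le10^{-4}T$. Before $t_0$, action $a^*$ pays $0$, so its coins are $0$. To *favour* an exit with strength $y$ means to give it value $y$ and the other exit value $0$.

At $t=0$, favour $a_1$ with strength $1$. This gives $S_1(a_1)\ge1/2$ and $S_1(a_2)=0$. Then repeat *sweeps*. A sweep favours the exit whose coin sum is zero, until the other coin sum reaches zero. It uses strength $1$, except that on the last step the strength is reduced so that this sum lands exactly on zero.

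No coin sum ever becomes negative, so $W_t(a_1)+W_t(a_2)=2$. On a sweep step of strength $1$, the absolute values of the two coins add to $1$. The first step of a sweep is never its last, so at least half of the sweep steps have strength $1$. It follows that
$$X_t(a_1)+X_t(a_2)\ge t/4 .$$

Let $\Sigma_t=S_t(a_1)^2+S_t(a_2)^2$ and $1\le t\le t_0$. Lemma A.2 gives $\Sigma_t\le100t$. Both wealths are at least $1-11t/T$ and sum to $2$, so their product is at least $1-121t^2/T^2$. By Lemma A.1,
$$-\frac{242t^2}{T^2}\le\log\big(W_t(a_1)W_t(a_2)\big)\le\frac{\Sigma_t}T+\frac{100t^2}{T^2}-\frac t{12T}.$$
Since $t\le10^{-4}T$, we obtain $\Sigma_t\ge2t/49$. The larger coin sum is thus at least $\sqrt t/7$, and (5) holds at $t_0$.

A sweep that starts at time $t$ lasts at least $\sqrt t/7$ steps, so it increases $\sqrt t$ by at least $1/15$. There are therefore at most $15\sqrt{t_0}$ sweeps, and each changes the reward at most twice. From $t_0$ on, let $a^*$ pay $1$ and give both exits value $1-\Delta$. The movement is at most $2+30\sqrt{t_0}\le\Lambda$.

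**Step 2: $a^*$ does not catch up.** In both cases, every exit with positive weight now has value $1-\Delta$. With $y_t=\pi_t(a^*)$, the Bellman equation gives
$$1-v_t=\frac{\Delta(1-y_t)}{1-\gamma y_t},\qquad A_t(a^*)=\frac{1-v_t}H\in\Big[0,\frac\Delta H\Big],\qquad (1-y_t)A_t(a_1)=-y_tA_t(a^*).$$
The exits have nonpositive advantages, so this description remains valid for all $t\ge t_0$.

Mark the quantities of $a^*$ with a star. We have $S_t^*\le1+\sqrt{TL}/100$, so Lemma A.1 gives
$$W_t^*\le e^{2/T}(1+z)^{1/5000}.$$
By Bernoulli's inequality, $p\le10^{-4}$ and $k\ge\max\{k_0,1/7\}$,
$$pT(W_t^*-1)\le2.1p+3\cdot10^{-4}k_0^2\le k^2/50 .\tag{6}$$
The elementary inequality $L\sqrt{1+z}\le z$ also gives
$$\frac{pu_t^*}k\le\frac{1.03\,p}k\Big(1+\sqrt z+\frac{\sqrt{Tz}}{100}\Big)\le1.03\Big(7p+\sqrt p+\frac{\sqrt p}{100}\Big)\le\frac17 .\tag{7}$$

We show by induction that $S_t(a_1)\ge k/2$. Suppose that this holds on $[t_0,t]$. On this range, $W(a_1)\ge0.99(1-k^2/T)\ge0.98$, so $\pi_0(a_1)u(a_1)\ge k/7$. Hence
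$$\frac{y_i}{1-y_i}\le\frac{7pu_i^*}k\qquad(t_0\le i\le t).\tag{8}$$
Since $u_i^*A_i(a^*)=n_i(W_{i+1}^*-W_i^*)$, inequalities (8) and (6) give
$$k-S_{t+1}(a_1)\le\frac{7p}k\sum_{i=t_0}^tn_i(W_{i+1}^*-W_i^*)\le\frac{10.5\,pT}k\,(W_{t+1}^*-1)\le\frac k2 .$$
This completes the induction.

By (7) and (8), $y_t\le1/2$ for all $t_0\le t<T$. Each of these iterates loses $H(1-v_t)\ge H\Delta/2$ to the comparator. Finally, $L\ge10^{-6}\log(1+\Lambda^2/(pT))$ by concavity. ∎

### B.5 Proof of Proposition 4.5

Fix a state. Let $k=1+2\log|\mathcal A|$, $R_t=\sum_{i<t}A_i$, $g_t=\langle\pi_{t+1},A_t\rangle$ and $\Phi(R)=\|[R]_+\|_k$. If $\Phi(R_t)>0$, then $\nabla\Phi(R_t)=c_t\pi_t$, where $0<c_t\le|\mathcal A|^{1/k}\le2$ by Hölder's inequality.

Convexity and $\langle\pi_t,A_t\rangle=0$ show that $\Phi(R_t)$ is nondecreasing. If $\Phi(R_{t+1})>0$, convexity also gives
$$0\le\Phi(R_{t+1})-\Phi(R_t)\le c_{t+1}g_t .$$
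Otherwise both policies are uniform and $g_t=0$.

Thus $g_t\ge0$ at every state, and (3) gives $g_t\le v^{\pi_{t+1}}_{\ell_t}-v_t$. These differences sum to at most $\Lambda$. Hence $\max_aR_T(a)\le\Phi(R_T)\le2\Lambda$, and (3) finishes the proof. ∎

### B.6 Proof of Theorem 5.1

The second term in the minimum follows from (3) and Lemma A.2 with $\xi=1$. For the first term, define
$$Z=2\sup_{s,a,\,t\le T}|S_t(s,a)|\le2T,\qquad G=\max\{HZ,\;H\varepsilon T,\;\Lambda\}.$$
By (3), for every policy $\pi$, state $s$ and interval $I$,
$$\sum_{t\in I}(v^\pi_{\ell_t}-v_t)(s)\le HZ+2H\varepsilon|I|\le3G.\tag{9}$$
So $\mathcal R(\pi,I)\le3HG$, and it remains to bound $G$ in the case $G=HZ$.

Let $v_t^*$ and $A_t^*\le0$ be the optimal value and advantage for $\ell_t$. Let $\delta_t=v_t^*-v_t\in[0,1]$. We claim that at every state,
$$\sum_t\delta_t^2\le128\,G^{3/2}\Lambda^{1/2}+70\,G\Lambda\log T .\tag{10}$$
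This is trivial if $G>T$, so we assume $G\le T$ in Steps 1 and 2.

**Step 1: first moment.** Split the run into blocks of length at most $w=\lceil\sqrt{TG/\Lambda}\,\rceil$. In each block, apply (9) to a policy that is optimal for the first reward of the block. At each later step, this policy is sub-optimal by at most twice the movement within the block. Hence
$$\sum_t\delta_t\le3G(T/w+1)+2(w-1)\Lambda\le8\sqrt{TG\Lambda}.\tag{11}$$

**Step 2: tail.** Consider the window of length $w\le t+1$ that ends at $t$, and let $M_t=\sum_{i=t-w+2}^td_i$. Let $\pi$ be optimal for $\ell_t$. For $i$ in the window, $v^\pi_{\ell_i}\ge v_t^*-M_t$. By (4), $v_i\le v_t+2H\varepsilon w+M_t$. Averaging over the window and using (9),
$$\delta_t\le\frac{3G}w+\frac{2Gw}T+2M_t .$$

Let $\theta=8G/\sqrt T$. For $y\in[\theta,1]$, take $w=\lceil9G/y\rceil\le10G/y$. The first two terms are then at most $y/3$ each. So $\delta_t>y$ requires $t+1<w$ or $M_t>y/6$. Since $\sum_tM_t\le w\Lambda$,
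$$\#\{t:\delta_t>y\}\le w+6w\Lambda/y\le70\,G\Lambda/y^2 .$$
Now write $\sum_t\delta_t^2=\int_0^12y\,\#\{t:\delta_t>y\}\,dy$. The range $y\le\theta$ contributes at most $2\theta\sum_t\delta_t$, and the range $y>\theta$ at most $70G\Lambda\log T$. Together with (11), this proves (10).

**Step 3: self-bounding.** From $X_T=\sum_tx_t\hat A_t$ and Young's inequality,
$$X_T\le2\sum_tx_tA_t^*+\sum_t(\hat A_t-A_t^*)^2 .$$
We have $-1\le A_t^*\le0$ and $|A_t^*-A_{t-1}^*|\le2d_t$. Applying (2) with $B_t=A_t^*$ gives
$$\sum_tx_tA_t^*\le1+(2+Z)(\Lambda-1)\le3G\Lambda .$$
Next, $(A_t-A_t^*)(s,a)=\delta_t(s)-\gamma\,\mathbb E[\delta_t(s')\mid s,a]$ is a difference of nonnegative numbers. Therefore
$$(\hat A_t-A_t^*)^2\le8\varepsilon^2+2\delta_t(s)^2+2\,\mathbb E[\delta_t(s')^2\mid s,a].$$
By (10) and $\varepsilon^2T\le G$, every pair $(s,a)$ has $X_T=O(G^{3/2}\Lambda^{1/2}+G\Lambda\log T)$.

For the uniform prior, Lemma A.2 gives $Z^2\le132|\mathcal A|\sup_{s,a}X_T$. Since $G=HZ$,
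$$G^2=O\big(H^2|\mathcal A|\,(G^{3/2}\Lambda^{1/2}+G\Lambda\log T)\big).$$
It follows that $G=O\big((H^4|\mathcal A|^2+H^2|\mathcal A|\log T)\,\Lambda\big)$, and $\mathcal R(\pi,I)\le3HG$ completes the proof. ∎
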